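# On Networks That Preserve Integral Convexity and Multimodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral convexity and multimodularity are known to survive splitting, but not induction by a general network. We determine the exact extent of this preservation. A network with convex arc costs preserves integral convexity if and only if the demand determines the supply or no two feasible demands differ by twice a unit vector. A graph preserves multimodularity for all capacities and convex costs if and only if it has no two disjoint crossing paths between terminals, apart from reversal of the exits and an explicit exception at connectivity at most two. Both conditions can be tested in polynomial time, whereas preservation of multimodularity under prescribed capacities is coNP-hard to decide.

## 1 Introduction

Induction of a matroid through a bipartite graph has a far-reaching extension in discrete convex analysis. Suppose that a function $f$ gives the cost of a supply vector at the entrances of a network with convex arc costs. The least total cost of meeting a demand $y$ at the exits is then a new function $g(y)$. This operation, *network induction*, preserves M-convexity and its variants [7, 15].

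Integrally convex functions [1] and multimodular functions [4] behave differently. Murota [17, Propositions 3.4, 3.5, 4.4, 4.5] proved that both classes are closed under *splitting*,
$$g(y)=f(y(Z_1),\dots,y(Z_n)),$$
where $Z_1,\dots,Z_n$ partition the exits, in the natural order in the multimodular case. Splitting is induction by disjoint stars without capacities or costs. He also showed that aggregation, and hence general induction, can destroy both properties.

Our aim is to replace the splitting theorems by necessary and sufficient conditions. We obtain the following results, for sets as well as for functions.

- **Integral convexity** (Theorems 3.1 and 4.2). A given network preserves integral convexity if and only if each feasible demand has a unique supply, or no two feasible demands differ by twice a unit vector. The same holds when the network is replaced by an arbitrary M-convex kernel.
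- **Multimodularity** (Theorems 3.2 and 4.3). Put the terminals on a circle, and call two disjoint paths with alternating ends a *cross*. Let $\kappa$ be the maximum number of disjoint entrance–exit paths. All networks on a graph preserve multimodularity if and only if the graph has no cross (possibly after reversing the exits), or $\kappa\le2$ and every cross ends at exactly $\kappa$ exits.

The second result classifies graphs rather than individual networks. Proposition 3.3 shows that an efficiently testable criterion for individual networks would imply P = NP.

**Table 1: Preservation under network induction**

| Class | Splitting [17] | All networks [17] | Exact condition (this paper) |
|---|---|---|---|
| Integrally convex | yes | no | (I1) or (I2), for each network |
| Multimodular | yes | no | (C1) or (C2), for each graph |

Several other operations have been studied. Integral convexity is preserved by projection and by convolution with a separable convex function [11]; see the survey [19]. Multimodularity is preserved by restriction and by projection onto an interval [12], and its relation to M$^\natural$-convexity is examined in [13].

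The influence of graph structure on sub- and supermodularity of optimal flow costs goes back to Gale and Politof [2] and Granot and Veinott [3]; see also [18]. For graphs drawn in a disc, our sufficiency statement could also be obtained from the classical description of plane flows by face potentials [5]. It is akin to the description of polypositroids by cyclic intervals [9]. Crosses are the subject of the two paths theorem [22]. Our proofs adapt connectivity functions and 2-sums from matroid theory [20], and use the familiar uncrossing of paths by exchanging their tails. To our knowledge, neither characterization has appeared before.

Section 2 collects definitions and known facts. Sections 3 and 4 state the results for sets and for functions, respectively, and Section 5 contains the proofs.

## 2 Definitions of Discrete Convexity and Network Induction

We write $\mathbf 1^i$ for the $i$th unit vector, $x|Z$ for the restriction of a vector to $Z$, and $x(Z)=\sum_{i\in Z}x_i$. A function $f$ is *proper* if $f>-\infty$ and $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is nonempty. A set has one of the convexity properties below if its indicator function has it. Each of these properties passes from a function to its effective domain. A function on $\mathbb Z$ is *convex* if its effective domain is an interval and it satisfies $\varphi(t-1)+\varphi(t+1)\ge2\varphi(t)$.

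### 2.1 Integral convexity

For $x\in\mathbb R^n$ let $N(x)=\{z\in\mathbb Z^n\mid \|z-x\|_\infty<1\}$. For a proper function $f$, let $\tilde f(x)$ be the minimum of $\mathbb E f(X)$ over random vectors $X\in N(x)$ with mean $x$. Then $f$ is *integrally convex* if $\tilde f$ is convex.

**Theorem 2.1** ([14, Theorem A.1]). *A proper function $f$ is integrally convex if and only if $\tilde f((x+x')/2)\le (f(x)+f(x'))/2$ for all $x,x'\in\operatorname{dom}f$.*

The inequality is automatic when $\|x-x'\|_\infty\le1$. Thus every proper function whose domain lies in a unit cube is integrally convex. Theorem 2.1 also shows that integral convexity is retained when we translate, permute or fix variables, or add variables on which the function does not depend, provided the result is proper.

### 2.2 M-convexity

A proper function $F$ on $\mathbb Z^E$ is *M-convex* if, whenever $z,z'\in\operatorname{dom}F$ and $z_i>z'_i$, there is $j$ with $z_j<z'_j$ such that
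$$F(z)+F(z')\ge F(z-\mathbf 1^i+\mathbf 1^j)+F(z'+\mathbf 1^i-\mathbf 1^j).\tag{2.1}$$
Its domain has constant component sum. A function $h$ on $\mathbb Z^Z$ is *M$^\natural$-convex* if its *lift* is M-convex. The lift takes the value $h(y)$ at $(-y(Z),y)$ and $+\infty$ elsewhere. We use the following facts from [15, Chapters 4 and 6].

- **(M1)** M-convex functions are integrally convex. Translation, the substitution $z\mapsto-z$, and fixing variables preserve M-convexity, provided the result is proper. A function is M-convex exactly when it is M$^\natural$-convex and its domain has constant component sum.
- **(M2)** For an M-convex set $B$, the function $Z\mapsto\sup_{z\in B}z(Z)$ is submodular.
- **(M3)** M$^\natural$-convex sets are closed under negation, Minkowski sum and coordinate projection. An M$^\natural$-convex set $Y$ consists of all integer vectors $y$ with $\inf_{z\in Y}z(Z)\le y(Z)\le\sup_{z\in Y}z(Z)$ for every $Z$.

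### 2.3 Multimodularity

Associate with $x\in\mathbb Z^n$ its *partial sums* $p_i=x_1+\dots+x_i$, and put $\hat f(p)=f(x)$. By [16], a proper function $f$ is *multimodular* if and only if
$$\hat f(p)+\hat f(p')\ge \hat f\Big(\Big\lceil\frac{p+p'}2\Big\rceil\Big)+\hat f\Big(\Big\lfloor\frac{p+p'}2\Big\rfloor\Big)\qquad(p,p'\in\mathbb Z^n).\tag{2.2}$$
Convex functions of one variable are multimodular, and reversing the order of the variables preserves multimodularity [4, 12].

**Theorem 2.2** ([17, Theorem 2.3]). *A nonempty subset of $\mathbb Z^n$ is multimodular if and only if it is defined by integer (or infinite) lower and upper bounds on the consecutive sums $x_i+x_{i+1}+\dots+x_j$.*

### 2.4 Transformation by networks

Let $G=(V,A;U,W)$ be a directed graph with disjoint nonempty sets of *entrances* $U=\{u_1,\dots,u_n\}$ and *exits* $W=\{w_1,\dots,w_m\}$. The elements of $E=U\cup W$ are *terminals*. A *network* on $G$ assigns to each arc $a$ a proper convex function $\varphi_a$ on $\mathbb Z$, whose domain is the capacity interval of $a$. As in [17], this interval may be unbounded and may contain negative numbers. An arc is *free* if $\varphi_a\equiv0$, and *closed* if $\varphi_a$ is the indicator function of $\{0\}$.

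For $\xi\in\mathbb Z^A$ let $\partial\xi(v)$ be the net outflow at $v$. We call $\xi$ a *flow* if $\partial\xi$ vanishes outside $E$. Its *supply* is $\partial\xi|U$, its *demand* is $-\partial\xi|W$, and its cost is $\Phi(\xi)=\sum_a\varphi_a(\xi(a))$. It is *feasible* if its cost is finite. The *kernel* of the network is
$$F(z)=\inf\{\Phi(\xi)\mid \xi\text{ is a flow with }\partial\xi|E=z\}.$$
We consider only networks whose kernel is proper. The kernel is then M-convex [15, Chapter 9], and $z(E)=0$ on its domain. A pair $(x,y)$, and its demand $y$, are *feasible* if $(x,-y)\in\operatorname{dom}F$.

A set $S\subseteq\mathbb Z^U$ and a function $f$ on $\mathbb Z^U$ induce, respectively,
$$T=\{y\mid (x,y)\text{ is feasible for some }x\in S\},\qquad g(y)=\inf_x\{f(x)+F(x,-y)\}.$$
A network *preserves* a property of sets if $T$ has it whenever $S$ has it and $T\ne\emptyset$. It preserves a property of functions if $g$ has it whenever $f$ has it and $g$ is proper.

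## 3 Induction of Discrete Convex Sets

### 3.1 Integrally convex sets

**Theorem 3.1.** *A network preserves integral convexity of sets if and only if at least one of the following holds.*

- **(I1)** *For every feasible demand $y$ there is exactly one $x$ such that $(x,y)$ is feasible.*
- **(I2)** *There are no feasible demands $y,y'$ and exit $w$ with $y'-y=2\cdot\mathbf 1^w$.*

The proof is in Section 5.2.

**Example 3.1.** Condition (I1) holds whenever the entrances lie in distinct connected components. The stars of a splitting may therefore be replaced by arbitrary networks.

Condition (I2) holds if the exits lie in disjoint subnetworks without entrances, each joined to the remainder by a single arc of capacity $[0,1]$. The remainder is arbitrary.

Two arcs of capacity $[0,1]$ from two entrances to one exit violate both conditions.

### 3.2 Multimodular sets

Paths and trees are taken in the undirected graph underlying $G$, and may pass through terminals. "Disjoint" means vertex-disjoint. Arrange the terminals on a circle in the order
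$$u_1,\dots,u_n,w_m,\dots,w_1.$$
A *cross* is a pair of disjoint paths whose ends are four distinct terminals that alternate on this circle. Its *type* is the number of its ends in $W$. Let $\kappa$ be the maximum number of disjoint $U$–$W$ paths.

**Theorem 3.2.** *Every network on $G$ preserves multimodularity of sets if and only if at least one of the following holds.*

- **(C1)** *$G$ has no cross, either for the given order of $W$ or for the reversed order.*
- **(C2)** *$\kappa\le2$, and every cross of $G$ has type $\kappa$.*

*If both conditions fail, there is a counterexample in which each arc is free or closed.*

The proof is in Sections 5.3 and 5.4.

**Example 3.2.** Condition (C1) holds if $G$ can be drawn in a disc with the terminals on the boundary in the above order. This covers splitting, aggregation of consecutive blocks, and rectangular grids with entrances on the left and exits on the right.

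Condition (C2) gives further graphs. Examples are a wheel with rim $u_1,\dots,u_n$ and a single exit at the hub, and the complete bipartite graph with $n=m=2$. Adding a disjoint arc $(u_3,w_3)$ to the latter destroys both conditions.

### 3.3 Recognition

**Proposition 3.3.**

(1) *Conditions* (I1), (I2), (C1) *and* (C2) *can be tested in polynomial time.*

(2) *It is coNP-hard to decide whether a network with given capacities preserves multimodularity of sets, even if it has only one entrance.*

The proof is in Section 5.5.

## 4 Induction of Discrete Convex Functions

### 4.1 Integrally convex functions

We first allow an M$^\natural$-convex cost on each block of a splitting. The case $h_j\equiv0$ is [17, Proposition 4.4].

**Proposition 4.1.** *Let $Z_1,\dots,Z_r$ partition $W$. If $f_0$ is integrally convex on $\mathbb Z^r$ and each $h_j$ is M$^\natural$-convex on $\mathbb Z^{Z_j}$, then*
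$$g(y)=f_0(y(Z_1),\dots,y(Z_r))+\sum_{j=1}^r h_j(y|Z_j)\tag{4.1}$$
*is integrally convex, provided it is proper.*

The proof is in Section 5.1.

**Theorem 4.2.** *A network preserves integral convexity of functions if and only if it satisfies* (I1) *or* (I2). *In particular, this property depends only on the graph and the capacities.*

The proof is in Section 5.2.

**Remark 4.1.** The proofs of Theorems 3.1 and 4.2 use only that $F$ is M-convex with $z(E)=0$ on its domain. Both theorems therefore hold for all such kernels. Induction by kernels of this kind is studied in [6] in the language of valuated poly-linking systems.

### 4.2 Multimodular functions

**Theorem 4.3.** *Every network on $G$ preserves multimodularity of functions if and only if $G$ satisfies* (C1) *or* (C2).

The proof is in Sections 5.3 and 5.4.

## 5 Proofs

We prove sufficiency for functions. Sufficiency for sets follows by replacing $f$ and the costs by indicator functions. For necessity we construct counterexamples that are sets and whose indicator functions induce proper functions.

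### 5.1 Proof for splitting with M$^\natural$-convex costs

Let $y,y'\in\operatorname{dom}g$, and let $s,s'\in\mathbb Z^r$ be their vectors of block sums. Put $\bar y=(y+y')/2$ and $\bar s=(s+s')/2$. By Theorem 2.1 there is a random vector $\sigma\in N(\bar s)$ with
$$\mathbb E\sigma=\bar s,\qquad \mathbb Ef_0(\sigma)\le\tfrac12(f_0(s)+f_0(s')).$$
The lift of $h_j$ is integrally convex by (M1). Hence there is a random vector $X_j\in N(\bar y|Z_j)$, whose component sum lies in $N(\bar s_j)$, with
$$\mathbb EX_j=\bar y|Z_j,\qquad \mathbb Eh_j(X_j)\le\tfrac12\big(h_j(y|Z_j)+h_j(y'|Z_j)\big).$$

Both $\sigma_j$ and $X_j(Z_j)$ take values in $\{\lfloor\bar s_j\rfloor,\lceil\bar s_j\rceil\}$ and have mean $\bar s_j$. They therefore have the same distribution. Draw $\sigma$ first, and then draw each $X_j$ from its distribution conditioned on $X_j(Z_j)=\sigma_j$. This leaves the distribution of each $X_j$ unchanged.

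The vector $X=(X_1,\dots,X_r)$ lies in $N(\bar y)$, has mean $\bar y$, and satisfies
$$\mathbb Eg(X)=\mathbb Ef_0(\sigma)+\sum_j\mathbb Eh_j(X_j)\le\tfrac12(g(y)+g(y')).$$
Proposition 4.1 follows from Theorem 2.1. ∎

### 5.2 Proof for the induction of integrally convex sets and functions

#### 5.2.1 Connectivity of the kernel

Let $B=\operatorname{dom}F$, and let $Y$ be the set of feasible demands. For $Z\subseteq E$ define
$$\lambda(Z)=\sup_{z\in B}z(Z)-\inf_{z\in B}z(Z)=\sup_{z\in B}z(Z)+\sup_{z\in B}z(E\setminus Z).$$
This function takes values in $\{0,1,2,\dots,+\infty\}$, is invariant under complementation, and is submodular by (M2). Consequently,
$$\lambda(Z\setminus Z')+\lambda(Z'\setminus Z)\le\lambda(Z)+\lambda(Z').\tag{5.1}$$
By (M1) and (M3), the set of differences $B-B$ is M-convex, and
$$\begin{aligned}B-B&=\{d\in\mathbb Z^E\mid |d(Z)|\le\lambda(Z)\text{ for all }Z\subseteq E\},\\ Y-Y&=\{e\in\mathbb Z^W\mid |e(Z)|\le\lambda(Z)\text{ for all }Z\subseteq W\}.\end{aligned}\tag{5.2}$$
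The sets with $\lambda=0$ are closed under complement, union and intersection. Their minimal nonempty members, called *atoms*, partition $E$.

**Lemma 5.1.**

(1) *Condition* (I1) *holds if and only if no atom contains two entrances.*

(2) *If* (I2) *holds, then $W$ has a partition into sets $Z_j$ with $\lambda(Z_j)\le1$.*

*Proof.* (1) If distinct entrances $b,c$ lie in one atom, then $\mathbf 1^b-\mathbf 1^c\in B-B$ by (5.2), so (I1) fails. Conversely, if $u$ is the only entrance in an atom $C$, then $x_u-y(C\cap W)$ is constant over feasible pairs, so $y$ determines $x_u$.

(2) Since $2\cdot\mathbf 1^w\notin Y-Y$, (5.2) shows that each exit $w$ lies in a subset of $W$ with $\lambda\le1$. Choose a cover of $W$ by such subsets with minimum total cardinality. If two members $Z,Z'$ intersected, then by (5.1) we could replace $Z$ by $Z\setminus Z'$, or $Z'$ by $Z'\setminus Z$. Hence the cover is a partition. ∎

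**Lemma 5.2.** *Let $\emptyset\ne Z\subsetneq E$ and $\lambda(Z)\le1$. Write $z=(\alpha,\beta)$ with $\alpha=z|Z$. There are an M$^\natural$-convex function $h$ and a proper function $h'$ such that*
$$F(\alpha,\beta)=h(\alpha)+h'(\beta)\quad\text{whenever }z(E)=0.$$
*If $\lambda(Z)=0$, both functions are M-convex and the identity holds everywhere.*

*Proof.* At most two of the layers $B_s=\{z\in B\mid z(Z)=s\}$ are nonempty, and they are consecutive. Apply (2.1) to two points of $B_s$ and an index $i\in Z$. The index $j$ must lie in $Z$, since otherwise both $B_{s-1}$ and $B_{s+1}$ would be nonempty.

Thus, for $(\alpha,\beta),(\alpha',\beta')\in B_s$, repeated exchanges lead from $(\alpha,\beta)$ to $(\alpha',\beta)$ inside $B_s$. So $B_s$ is a product $L_s\times R_s$, and $L_s$ is connected by steps of the form $\mathbf 1^j-\mathbf 1^i$. If $\alpha,\alpha'\in L_s$ differ by one such step, (2.1) gives
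$$F(\alpha,\beta)+F(\alpha',\beta')\ge F(\alpha',\beta)+F(\alpha,\beta')\qquad(\beta,\beta'\in R_s).$$
Interchanging $\beta$ and $\beta'$ shows that equality holds. Hence $F(\alpha,\beta)-F(\alpha,\beta')$ is independent of $\alpha\in L_s$.

Choose $\beta_s\in R_s$ for each nonempty layer. Put $h(\alpha)=F(\alpha,\beta_s)$ on $L_s$ and $h'(\beta)=F(\alpha,\beta)-F(\alpha,\beta_s)$ on $R_s$, with value $+\infty$ elsewhere. This gives the required identity.

If there is one layer, then $h$ and $h'$ arise from $F$ by fixing variables, up to a constant, and the last assertion follows. If there are two layers $B_s$ and $B_{s+1}$, a sequence of exchanges from one to the other shows that we may choose $\beta_{s+1}=\beta_s-\mathbf 1^k$ for some $k\notin Z$. Fix the variables outside $Z\cup\{k\}$ at their values in $\beta_s$. The resulting M-convex function is a translate of the lift of $h$. ∎

Repeated use of the case $\lambda(Z)=0$ gives
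$$F(z)=\sum_{C\text{ an atom}}F_C(z|C),\qquad\text{each }F_C\text{ M-convex}.\tag{5.3}$$

#### 5.2.2 Sufficiency

Let $f$ be integrally convex and $g$ proper. By Proposition 4.1, it suffices to bring $g$ into the form (4.1).

Assume (I1). Let $C_1,\dots,C_r$ be the atoms that meet $W$, and put $Z_j=C_j\cap W$. If an atom $C$ contains an entrance $u$, feasibility forces $x_u=y(C\cap W)+\gamma_C$ for a constant $\gamma_C$. Substitute these values into $f(x)+F(x,-y)$ and use (5.3).

Each $F_{C_j}$ becomes an M$^\natural$-convex function of $y|Z_j$, and the other $F_C$ become constants. The term $f(x)$ becomes $f_0(y(Z_1),\dots,y(Z_r))$, where $f_0$ arises from $f$ by the operations listed after Theorem 2.1. This is (4.1).

Assume (I2). Take $Z_1,\dots,Z_r$ from Lemma 5.1, and apply Lemma 5.2 to each $Z_j$. After a sign change of the variables we obtain an M$^\natural$-convex function $h_j$ with the following properties. We have $g(y)=+\infty$ unless $y|Z_j\in\operatorname{dom}h_j$, and in that case
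$$g(y)=h_j(y|Z_j)+\inf\{f(x)+h'_j(x,-y|(W\setminus Z_j))\mid x(U)=y(W)\}.$$
The infimum depends on $y|Z_j$ only through $y(Z_j)$.

Changing one block at a time, we see that on $\prod_j\operatorname{dom}h_j$ the function $g(y)-\sum_jh_j(y|Z_j)$ depends only on the block sums. This defines $f_0$ in (4.1), with value $+\infty$ at all other points. Since $\lambda(Z_j)\le1$ for every $j$, the domain of $f_0$ lies in a unit cube. Hence $f_0$ is integrally convex.

#### 5.2.3 Necessity

Suppose that (I1) and (I2) both fail. For some exit $w$ there is $d\in B-B$ with $d|W=-2\cdot\mathbf 1^w$. We claim that $d$ can be chosen so that
$$d|U=\mathbf 1^a+\mathbf 1^b\quad\text{or}\quad d|U=2\cdot\mathbf 1^a+\mathbf 1^b-\mathbf 1^c,\tag{5.4}$$
where different letters denote different entrances.

First take $d$ with $\|d\|_1$ minimum. If $d_c<0$ for an entrance $c$, the exchange property for $\mathbf 0,d\in B-B$ gives $d+\mathbf 1^c-\mathbf 1^a\in B-B$ with $d_a>0$. Such an $a$ is an entrance, which contradicts minimality. Thus $d|U\ge\mathbf 0$. Either (5.4) holds, or $d=2\cdot\mathbf 1^a-2\cdot\mathbf 1^w$. In the latter situation there are two cases.

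*Case 1: the atom of $a$ contains another entrance $b$.* Put $d'=\mathbf 1^a+\mathbf 1^b-2\cdot\mathbf 1^w$. By complementation it suffices to check (5.2) for sets $Z$ not containing $w$, where $d'(Z)\ge0$. If $a\in Z$, then $d'(Z)\le2=d(Z)\le\lambda(Z)$. If $a\notin Z$ and $b\in Z$, then $d'(Z)=1\le\lambda(Z)$, because $Z$ divides an atom. Otherwise $d'(Z)=0$. Hence $d'\in B-B$.

*Case 2: $a$ is the only entrance in its atom.* By Lemma 5.1, another atom contains two entrances $b,c$. The vectors $d$ and $\mathbf 1^b-\mathbf 1^c$ belong to $B-B$ and are supported in different atoms. By (5.3), their sum belongs to $B-B$.

This proves the claim. Choose feasible pairs $(x,y)$ and $(x+d|U,\ y+2\cdot\mathbf 1^w)$. According to the alternative in (5.4), put
$$S=x+\{\mathbf 0,\ \mathbf 1^a+\mathbf 1^b\}\quad\text{or}\quad S=x+\{\mathbf 0,\ \mathbf 1^a-\mathbf 1^c,\ \mathbf 1^a+\mathbf 1^b,\ 2\cdot\mathbf 1^a+\mathbf 1^b-\mathbf 1^c\}.$$
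The first set lies in a unit cube. In the second set only the first and last points have $\ell_\infty$-distance greater than one. Their midpoint is also the midpoint of the other two points, which lie in its integral neighborhood. So $S$ is integrally convex by Theorem 2.1.

The induced set contains $y$ and $y+2\cdot\mathbf 1^w$. It does not contain $y+\mathbf 1^w$, since no point of $S$ has component sum $x(U)+1$. It is therefore not integrally convex. As $S$ is finite, its indicator function induces a proper function with this set as its domain. This proves Theorems 3.1 and 4.2. ∎

### 5.3 Proof of sufficiency for multimodularity

It is sometimes convenient to attach a new leaf to each terminal by a free arc, and to let the leaf replace that terminal. We call this *adding leaves*. It changes neither the kernel nor $\kappa$. Nor does it change which groups of terminals, each of size at least two, can be joined by disjoint trees.

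#### 5.3.1 Levels

The *walk* of $d\in\mathbb Z^n$ starts at height $0$. For $i=1,\dots,n$ in turn it makes $|d_i|$ unit steps, upward if $d_i>0$ and downward if $d_i<0$. These steps *belong to* $i$. A step between heights $\ell$ and $\ell+1$ has *level* $\ell$.

For $I\subseteq\mathbb Z$, let $d\langle I\rangle$ be the vector whose $i$th entry is the signed number of steps that belong to $i$ and have level in $I$. Part (2) below is a form of the parallelogram inequality (cf. [14]), and part (3) is a standard sorting argument.

**Lemma 5.3.**

(1) *A proper function $f$ is multimodular if and only if*
$$f(x)+f(x+d)\ge f(x+d\langle I\rangle)+f(x+d-d\langle I\rangle)\tag{5.5}$$
*holds for $I=2\mathbb Z$ and all $x,x+d\in\operatorname{dom}f$.*

(2) *A multimodular function satisfies* (5.5) *for every $I\subseteq\mathbb Z$.*

(3) *For $x^1,\dots,x^k\in\mathbb Z^n$ there are $z^1,\dots,z^k\in\mathbb Z^n$, depending only on $k$ and $\sum_jx^j$, such that $\sum_jf(z^j)\le\sum_jf(x^j)$ for every multimodular $f$.*

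*Proof.* Let $r$ be the vector of partial sums of $d$.

(1) The partial sums of $d\langle2\mathbb Z\rangle$ are $\lceil r/2\rceil$, so (5.5) is (2.2).

(2) Write $[\cdot]$ for the truth value of a statement. The partial sums of $d\langle\{\ell\}\rangle$ are
$$a^\ell_i=[r_i>\ell]-[0>\ell].$$
It follows that every consecutive sum of $d\langle I\rangle$ lies between $0$ and the corresponding sum of $d$. By Theorem 2.2, $\psi(I)=f(x+d\langle I\rangle)$ is finite for all $I$.

For $k<\ell$ we have $a^k_i-a^\ell_i=[k<r_i\le\ell]-[k<0\le\ell]$. Hence $a^k-a^\ell$ lies in $\{0,1\}^n$ or in $\{0,-1\}^n$, so $a^k$ and $a^\ell$ are the two roundings of $(a^k+a^\ell)/2$. For $k,\ell\notin I$, (2.2) now gives
$$\psi(I)+\psi(I\cup\{k,\ell\})\ge\psi(I\cup\{k\})+\psi(I\cup\{\ell\}).$$
Thus $\psi$ is supermodular on the subsets of the finite set of levels that occur. Supermodularity for $I$ and its complement is (5.5).

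(3) Let $p^j$ be the partial sums of $x^j$, and put $p^j_0=0$. As long as the difference of two of these vectors lies outside $\{0,1\}^n\cup\{0,-1\}^n$, replace them by the two roundings of their midpoint. By (2.2), this does not increase $\sum_j\hat f(p^j)$.

The replacement strictly decreases $\sum_j\sum_{0\le a<b\le n}(p^j_a-p^j_b)^2$. Indeed, for each $a<b$ it replaces two integers by two with the same sum and difference at most one, and for some $a<b$ the old difference was at least two. The process therefore stops. After renumbering we then have $p^1\le\dots\le p^k\le p^1+(1,\dots,1)$, and such a chain is determined by its sum. ∎

#### 5.3.2 Uncrossing a flow

A *subflow* of a flow $\eta$ is a flow $\eta'$ with $\eta'(a)$ between $0$ and $\eta(a)$ for each arc $a$. If $\eta$ is the sum of subflows $\eta_1,\dots,\eta_k$, convexity on each arc gives
$$\sum_{j=1}^k\Phi(\xi+\eta_j)\le(k-1)\Phi(\xi)+\Phi(\xi+\eta).\tag{5.6}$$

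**Lemma 5.4.** *Let $\eta$ be a flow with supply $d$ and demand $e$, and let $J\subseteq\mathbb Z$.*

(1) *If $G$ has no cross, then $\eta$ has a subflow with supply $d\langle J\rangle$ and demand $e\langle J\rangle$. Here $U$ or $W$ may be empty.*

(2) *If $\kappa\in\{0,2\}$ and every cross has type $\kappa$, then for some $I\subseteq\mathbb Z$ it has a subflow with supply $d\langle I\rangle$ and demand $e\langle J\rangle$.*

*Proof.* The walks of $d$ and $e$ end at the same height. Follow the first, and then follow the second backward. Place the steps of this closed walk, in order, at distinct points of a circle. Call its upward steps *sources* and its downward steps *sinks*. A terminal $t$ owns $|\partial\eta(t)|$ steps, which are sources if $\partial\eta(t)>0$ and sinks otherwise.

Replace each arc $a$ by $|\eta(a)|$ parallel copies, reversed if $\eta(a)<0$. A *routing* is a family of arc-disjoint directed trails in this digraph that matches the sources bijectively to the sinks. A routing exists by flow decomposition, and each of its subfamilies defines a subflow. Each trail is represented by a chord of the circle. If two trails share a vertex, exchanging their tails there gives another routing.

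A trail is *forward* if it runs from $U$ to $W$, and *backward* if it runs from $W$ to $U$. These are the *through* trails. Choose a routing with the fewest through trails and, subject to this, with minimum total Euclidean length of chords.

Suppose that two chords cross and their trails share a vertex. Exchanging tails replaces the diagonals of a convex quadrilateral by two opposite sides, which shortens the chords. It cannot increase the number of through trails: that would require a $U$–$U$ trail and a $W$–$W$ trail, whose chords do not cross. This contradicts the choice of routing. Hence crossing chords belong to disjoint trails, and these contain a cross of $G$ with the same ends.

If a chord is crossed by no other, the steps on either side of it are matched among themselves. Each side then has equally many upward and downward steps, so the two ends of the chord have the same level.

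(1) No chords cross. The trails whose ends have level in $J$ give the required subflow.

(2) If $\kappa=0$, take $I=\emptyset$ and apply (1) to the union of the components of $G$ that meet $W$.

Let $\kappa=2$. Only chords of through trails can cross, so every other trail has both ends at the same level. A through trail has a *$U$-level* and a *$W$-level*. We shall arrange, without changing the other trails, that

$(*)$ through trails with the same $U$-level have the same $W$-level.

This suffices. Select the through trails whose $W$-level is in $J$, and let $I$ be the set of their $U$-levels. By $(*)$, all through trails with $U$-level in $I$ have been selected. Add the $W$–$W$ trails with level in $J$ and the $U$–$U$ trails with level in $I$.

To obtain $(*)$, note that in the walk of $d$ no end of a through trail lies between the ends of a $U$–$U$ trail. Deleting the steps of the $U$–$U$ trails therefore leaves the other levels unchanged. The resulting *reduced walk* goes up for each forward trail and down for each backward trail. The same holds for the walk of $e$. If all through trails have the same direction, their $U$-levels are distinct and $(*)$ holds.

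Suppose that both directions occur. A forward and a backward trail are disjoint, since otherwise exchanging tails would reduce the number of through trails. By Menger's theorem, two vertices $v,v'$ meet all through trails. Say some forward trail contains $v$. Then every backward trail contains $v'$, and consequently every forward trail contains $v$.

If, in either reduced walk, a backward trail occurred between two forward trails, we would obtain a cross of type 1 or 3, because the two forward trails are joined at $v$. The same applies with the directions interchanged. Hence each reduced walk turns exactly once.

In each reduced walk, number the upward steps $1,2,\dots$ away from the turning point, and number the downward steps likewise. Two steps of the walk have the same level exactly when they have the same number. By exchanging tails at $v$ and at $v'$, we can make every through trail join steps with equal numbers. Then $(*)$ holds. ∎

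#### 5.3.3 The cases (C1) and (C2) with $\kappa\ne1$

Reversing $W$ preserves multimodularity, so we may assume that Lemma 5.4 applies. Let $f$ be multimodular and $g$ proper. For $y,y+e\in\operatorname{dom}g$, take feasible flows $\xi$ and $\xi+\eta$ with these demands and with supplies $x,x+d\in\operatorname{dom}f$.

Let $\eta'$ be the subflow given by Lemma 5.4 for $J=2\mathbb Z$, with supply $d\langle I\rangle$. Using the flows $\xi+\eta'$ and $\xi+\eta-\eta'$, we obtain from (5.5) and (5.6)
$$g(y+e\langle J\rangle)+g(y+e-e\langle J\rangle)\le f(x)+\Phi(\xi)+f(x+d)+\Phi(\xi+\eta).$$
The infimum of the right-hand side over the two flows is $g(y)+g(y+e)$. By Lemma 5.3(1), $g$ is multimodular.

#### 5.3.4 The case (C2) with $\kappa=1$

Choose a vertex $v$ that meets all $U$–$W$ paths, and then add leaves, so that $v$ is not a terminal. Write $G$ as the union of arc-disjoint graphs $G_1\supseteq U$ and $G_2\supseteq W$ that share only $v$.

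The graph $(G_1;U,\emptyset)$ has no cross, because $G$ has none of type 0. Neither has $(G_2;\{v\},W)$: a cross there has type 4 in $G$, or extends by a $v$–$U$ path in $G_1$ to a cross of type 3.

Let $\Theta$ be the set of supplies at $v$ of feasible flows in $G_2$. It is an integer interval by (M3). Let $h$ be the function induced from $f$ by $(G_1;U,\{v\})$, redefined as $+\infty$ outside $\Theta$. Then $G_2$ induces $g$ from $h$, and $h$ is proper because $g$ is. By Section 5.3.3, it suffices to prove that $h$ is convex. We show that
$$k\,h(t+1)\le(k-1)h(t)+h(t+k)\qquad(t,t+k\in\operatorname{dom}h,\ k\ge2).\tag{5.7}$$
This implies that $\operatorname{dom}h$ is an interval, and the case $k=2$ then gives convexity.

Take feasible flows $\xi$ and $\xi+\eta$ in $G_1$, with demands $t$ and $t+k$, and with supplies $x,x'\in\operatorname{dom}f$. In a flow decomposition of $\eta$ into unit paths and cycles, exactly $k$ paths end at $v$ and none starts there. We can thus write $\eta$ as a sum of subflows $\eta_1,\dots,\eta_k$, each with demand $1$. The supplies $x^j$ of the flows $\xi+\eta_j$ satisfy $\sum_jx^j=(k-1)x+x'$.

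Let $c(z)$ be the infimum cost of a flow in $G_1$ with supply $z$ and demand $t+1$. This function is proper, because $c(x^1)<+\infty$, $t+1\in\Theta$, and $F>-\infty$. The difference of two flows with demand $t+1$ is a flow of $(G_1;U,\emptyset)$. Apply Lemma 5.4(1) with $J=2\mathbb Z$ to this difference, use (5.6), and take infima. By Lemma 5.3(1), $c$ is multimodular.

Now apply Lemma 5.3(3) to $f$ at the $k$ points $x,\dots,x,x'$, and to $c$ at $x^1,\dots,x^k$. The two lists have the same sum, so they yield the same points $z^1,\dots,z^k$. Therefore
$$\begin{aligned}k\,h(t+1)&\le\sum_j\big(f(z^j)+c(z^j)\big)\\&\le(k-1)f(x)+f(x')+\sum_j\Phi(\xi+\eta_j)\\&\le(k-1)\big(f(x)+\Phi(\xi)\big)+f(x')+\Phi(\xi+\eta).\end{aligned}$$
Taking infima gives (5.7). This proves sufficiency in Theorems 3.2 and 4.3. ∎

### 5.4 Proof of necessity for multimodularity

Assume that every network on $G$ with only free and closed arcs preserves multimodularity of sets. We derive (C1) or (C2).

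#### 5.4.1 Forbidden patterns

A *pattern* is a family of disjoint groups of terminals. It *occurs* in $G$ if the groups are contained in disjoint trees, one tree for each group.

In Table 2, the numbers $1,2,\dots$ stand for arbitrary entrances in increasing order. In the first two rows, $a,b,c,d$ are exits in increasing order. The exits $w,w',w''$ may be in any order, except that in P7 the exit $w'$ is not the middle one.

**Table 2: Forbidden patterns** ($s$ and $t$ range over $\mathbb Z$)

| | Groups | Equations defining $S$ | Induced set $T$ |
|---|---|---|---|
| P1 | $\{a,c\},\{b,d\}$ | no entrance is used | $(s,t,-s,-t)$ |
| P2 | $\{a,c\},\{1,b\}$ | none | $(s,t,-s)$ |
| P3 | $\{1,3\},\{2,4,w\}$ | $x_2+x_3=x_3+x_4=0$ | $2t$ |
| P4a | $\{1,3\},\{2,4\},\{5,w\}$ | $x_2+x_3=x_3+x_4+x_5=0$ | $2t$ |
| P4b | $\{1,3\},\{2,5\},\{4,w\}$ | $x_2+x_3=x_3+x_4+x_5=0$ | $2t$ |
| P4c | $\{1,4\},\{2,5\},\{3,w\}$ | $x_1+x_2=x_2+x_3+x_4=0$ | $2t$ |
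| P5 | $\{1,3,w\},\{2,w'\}$ | $x_1+x_2=x_2+x_3=0$ | $(2t,-t)$ or its reverse |
| P6a | $\{1,3\},\{2,w\},\{4,w'\}$ | $x_2+x_3=x_3+x_4=0$ | $(t,t)$ |
| P6b | $\{1,4\},\{2,w\},\{3,w'\}$ | $x_1+x_2=x_2+x_3+x_4=0$ | $(-t,2t)$ or its reverse |
| P7 | $\{1,w\},\{2,w'\},\{3,w''\}$ | $x_1+x_2=x_2+x_3=0$ | $(t,t,-t)$ or its reverse |

**Lemma 5.5.** *No pattern of Table 2 occurs in $G$, for either the given or the reversed order of $U$.*

*Proof.* Suppose that one occurs. Make the arcs of its trees free and close all other arcs. Extend the set $S$ of the table by zeros at the unlisted entrances. In the induced set, keep the vectors that vanish at the unlisted exits, and delete those coordinates. By Theorem 2.2, $S$ is multimodular for either order of $U$, and both operations preserve multimodularity. So the resulting set $T$ must be multimodular.

On the listed terminals the network imposes exactly the equations $x(C\cap U)=y(C\cap W)$, one for each group $C$. Solving these together with the equations of $S$ gives the last column, with $t=x_1$ in all rows but the first.

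Each $T$ is a subgroup of its integer lattice. A linear form that is bounded on one side on a subgroup vanishes on it. Hence, by Theorem 2.2, a multimodular subgroup is the full set of integer zeros of the consecutive sums that vanish on it.

In P1 only the total sum vanishes, but $T$ has rank 2 rather than 3. In P7 only one consecutive sum vanishes, but $T$ has rank 1 rather than 2. In the other rows no consecutive sum vanishes, but $T$ is not the whole lattice. Each case is a contradiction. ∎

#### 5.4.2 Crosses of types 0, 1, 3 and 4

From now on we add leaves, so that a path contains terminals only as its ends. Crosses of types 4 and 3 are the patterns P1 and P2, and do not occur.

*Claim 1. If $\kappa\ge1$, there is no cross of type 0.*

Suppose there is one, and follow a $W$–$U$ path from its end in $W$. If it meets the cross, stop at the first meeting. This gives P3, up to reversal of $U$. If it does not meet the cross, we obtain P4a, P4b or P4c up to reversal, according to the position of its entrance.

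*Claim 2. If $\kappa\ge2$, there is no cross of type 1.*

Suppose that a $u_i$–$u_k$ path $P$ is disjoint from a $u_j$–$W$ path, where $i<j<k$. Put $X=U\cup V(P)$. Consider the subsets of $X$ that can be linked into $W$ by disjoint paths, each meeting $X$ only in its first vertex. These are the independent sets of a matroid, namely a gammoid ([21]; see [20, Section 2.4]).

The set $\{u_j\}$ is independent. The rank is at least two, as we see by shortening two disjoint $U$–$W$ paths at their last vertices in $X$. Hence $\{u_j,v\}$ is independent for some $v\in X\setminus\{u_j\}$. If $v\in V(P)$, we obtain P5. Otherwise $v$ is a fourth entrance, and we obtain P6a or P6b up to reversal. This proves Claim 2.

A cross of type 1 contains one $U$–$W$ path, and a cross of type 2 consists of two. Together with the claims, this proves (C2) when $\kappa\le2$.

#### 5.4.3 Crosses of type 2 when $\kappa\ge3$

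Call two disjoint $U$–$W$ paths *increasing* if their entrances and exits are ordered alike, and *decreasing* otherwise. A cross of type 2 is precisely a decreasing pair. Since P7 does not occur, among any three disjoint $U$–$W$ paths either all pairs are increasing or all are decreasing.

Fix a family $\mathcal P$ of three disjoint $U$–$W$ paths. After reversing $W$ if necessary, all its pairs are increasing. Suppose that $G$ has a decreasing pair, and choose one, $\{Q_1,Q_2\}$, with the fewest edges outside $\mathcal P$. Let $u',u''$ be the entrances of $Q_1,Q_2$. Some $P\in\mathcal P$ starts at an entrance $u\notin\{u',u''\}$.

Suppose that $P$ meets $Q_1\cup Q_2$, first at a vertex $z$, say on $Q_1$. The segments of $P$ and $Q_1$ up to $z$ form a $u$–$u'$ path disjoint from $Q_2$. By Claim 2, $u''$ does not lie between $u$ and $u'$. Replacing the initial segment of $Q_1$ by that of $P$ therefore gives another decreasing pair. The discarded segment joins $u'\notin V(P)$ to $z\in V(P)$, so it contains an edge outside $\mathcal P$. This contradicts minimality.

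Thus $P,Q_1,Q_2$ are disjoint, and all their pairs are decreasing. The paths $Q_1,Q_2$ do not both belong to $\mathcal P$, so one of them has an edge outside $\mathcal P$. Replacing that path by $P$ again contradicts minimality.

Hence there is no cross of type 2, and (C1) holds. This completes the proofs of Theorems 3.2 and 4.3. ∎

### 5.5 Proof for the recognition problems

(1) We must test whether $\mathbf 1^b-\mathbf 1^c\in B-B$ for two entrances $b,c$, and whether $2\cdot\mathbf 1^w\in Y-Y$ for an exit $w$. Flow polyhedra with integer capacities are integral. Hence the boundary difference $d$ of any two real flows within the capacities satisfies $|d(Z)|\le\lambda(Z)$ for all $Z$. By (5.2), each test is therefore a linear feasibility problem in two real flows.

The number $\kappa$ is found by a maximum flow computation. Crosses with four prescribed ends are detected by a polynomial algorithm for two disjoint paths [23].

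(2) We adapt Stockmeyer's reduction from the clique problem to the girth of a transversal matroid, reported in [10]. Given a graph $H$ and an integer $k\ge4$, put $r=\binom k2$. Let $L$ consist of the vertices of $H$ and $r-k-1$ extra vertices.

The network has one entrance $u$ and an arc $(u,s)$ of capacity $[r,r]$. All other arcs have capacity $[0,1]$, and are as follows.

- There is an arc from $s$ to each vertex of $L$.
- For each edge $e$ of $H$ there is a vertex $v_e$. It receives arcs from the two ends of $e$ and from all extra vertices, and sends an arc to an exit $w_e$.
- There are $r$ *spare* exits before the first $w_e$, $r$ after the last, and $r$ between any two successive ones. Each receives an arc from $s$.

The set $Y$ of feasible demands consists of $0$–$1$ vectors with sum $r$. It is induced by $\{r\}$, and every nonempty induced set equals $Y$. So the network preserves multimodularity of sets exactly when $Y$ is multimodular.

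By Hall's theorem, a set of $r$ exits is infeasible exactly when it contains $\{w_e\mid e\in X\}$ for a nonempty edge set $X$ with $|X|\ge j+r-k$, where $j$ is the number of vertices covered by $X$. Since $|X|\le r$, this forces $j\le k$ and $\binom j2-j\ge\binom k2-k$. Thus $j=k$, and $X$ is the edge set of a $k$-clique. Conversely, the edge set of a $k$-clique is infeasible.

If $H$ has no $k$-clique, then $Y$ consists of all $0$–$1$ vectors with sum $r$, and is multimodular by Theorem 2.2.

Otherwise let $y\notin Y$ be the vector of a $k$-clique, and let $I$ be an interval of exits. We check that
$$\min_{z\in Y}z(I)\le y(I)\le\max_{z\in Y}z(I).$$
If $I$ contains two exits $w_e$, it contains $r$ spare exits and the maximum is $r$. If not, then $y(I)\le1$, and the maximum is at least one because every exit is used by some feasible demand. If $I$ misses some $w_e$, it misses the first or the last $r$ spare exits, and the minimum is zero. If not, then $y(I)=r$.

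Thus $y$ satisfies every bound on consecutive sums that is valid for $Y$. By Theorem 2.2, $Y$ is not multimodular. ∎
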